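# ROBUST REGRESSION: A FINITE SAMPLE NORMAL THEORY UNDER UNKNOWN AND UNEQUAL SYMMETRIC ERRORS

Claude

*Autonomous unpublished manuscript*

A randomized robust estimate of regression is constructed whose $p$-dimensional distribution is a prescribed normal law, up to an error $Kn\exp(-\kappa\varepsilon^{-1/2})$ in total variation. Here $\varepsilon$ is the largest leverage of the design, which is otherwise arbitrary. The errors must have independent random signs, and their absolute values must satisfy one matrix inequality. They need not be identically distributed, nor have moments or densities. In the symmetric gross error model every variance above Huber's minimax value is attained, with the same normal law for all contaminations. The bound tends to 0 if $\varepsilon(\log n)^2\to0$; the power 2 cannot be replaced by one below 1. A studentized version is also given.

**1. Introduction.** We are given $n$ observations

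$$X_i=c_i^T\theta+U_i,\tag{1.1}$$

where $\theta\in R^p$ is unknown and the $c_i^T$ are the rows of a known matrix $C$. If the errors $U_i$ are independent $N(0,v)$, the least squares estimate has exactly the law $N(\theta,v(C^TC)^{-1})$. Classical tests, simultaneous intervals and shrinkage methods all rest on this fact.

Huber (1973) observed that unequal variances and long tails damage least squares in much the same way, and he studied the $M$-estimates defined by $\sum\psi(X_i-c_i^T\theta)c_i=0$. His applications had hundreds of parameters, and the questions asked were nonlinear in many of them at once. Such questions call for the joint law of the estimate. He saw little prospect of an exact theory, and began an asymptotic one governed by

$$\varepsilon=\max_i\,c_i^T(C^TC)^{-1}c_i .\tag{1.2}$$

He proved that all contrasts are asymptotically normal if $\varepsilon p^2\to0$. Yohai and Maronna (1979), Portnoy (1985) and Mammen (1989) weakened this condition; for balanced designs ($\varepsilon=p/n$) they reach about $p=n^{2/3}$. For $p$ proportional to $n$, see El Karoui *et al.* (2013) and Donoho and Montanari (2016) on random designs, and Lei, Bickel and El Karoui (2018) on single coordinates in certain fixed designs.

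Much less is known about the joint law. Even for sums of independent vectors, a normal approximation in $R^p$ requires in general $p^2/n\to0$ (Portnoy (1986)). The closest results concern the comparison of experiments. Grama and Nussbaum (2002) reduce smooth regression with a known error law to a normal model. Cai and Zhou (2009) do so for identically distributed errors of unknown law, using the medians of $n^{2/3}/\log n$ groups. Lou, Bresler and Pananjady (2024) convert certain known noise laws into normal noise, one observation at a time, with a variance that grows like $\log n$ when $n$ observations are converted. Methods based on sign changes allow unknown and unequal error laws (Coudin and Dufour (2009); Csáji, Campi and Weyer (2015)). They give exact confidence regions for $\theta$, but no estimate with a known law.

We show that the normal theory can be recovered for finite $n$, provided the errors are symmetric and one is willing to change the estimate. For instance, let the $U_i$ be independent, each a standard normal variable contaminated at rate $\alpha$ by its own unknown symmetric law. Let $v$ exceed the minimax variance of Huber (1964). Then for every design there is an estimate whose law is within $Kn\exp(-\kappa\varepsilon^{-1/2})$ of $N(\theta,v(C^TC)^{-1})$ in total variation, with $K,\kappa$ depending only on $\alpha$ and $v$. For balanced designs this covers $p=o(n/(\log n)^2)$.

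The construction rests on an identity. If $V$ is standard normal, $U$ is symmetric and independent of $V$, and $\psi$ is odd, bounded and analytic in a strip, then

$$E\{e^{-\lambda V}[1+\lambda\psi(U+V+\lambda)]\}=e^{\lambda^2/2}.\tag{1.3}$$

Suppose we update a normally distributed estimate by a multiple of $\psi(y)$, where $y$ is a new residual, as in robust stochastic approximation (Martin and Masreliez (1975)). This destroys normality, in a way that depends on the error law. By (1.3), normality would be preserved for *every* symmetric law if $\psi(y)$ were replaced by a random increment with moment generating function $1+\lambda\psi(y+\lambda)$.

In general there is no such increment. However, it can be imitated by a genuine random variable plus a normal one whose variance, about $2\psi'(y)-\psi(y)^2$, may be negative. The negative variances are paid out of the positive ones contributed by other observations. The surplus is withheld, and this is how the estimate gains precision.

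Signed kernels are also the starting point of Lou, Bresler and Pananjady (2024). The device of completing a random covariance to a fixed one is used by Eldan, Mikulincer and Zhai (2020).

The results are stated in Section 2 and proved in Sections 3 to 7. Section 8 gives a lower bound. The estimate is randomized and its constants are large; we do not propose it for use at moderate $n$.

**2. Conditions and results.** There are three conditions.

(i) *The design.* $C$ is any $n\times p$ matrix of rank $p$. Note that $\varepsilon\ge p/n$.

(ii) *The score.* The function $\psi$ is odd, bounded, continuously differentiable and not identically 0, and $\psi'(x)\to0$ as $|x|\to\infty$. We put $h=2\psi'-\psi^2$.

(iii) *The errors.* The joint law of the $U_i$ is unchanged when the sign of any one of them is reversed. Thus, given the $|U_i|$, the signs are independent and fair. The $|U_i|$ may be dependent, or nonrandom.

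The role of the information matrix is played by

$$H=H_\psi=\sum_i h(U_i)\,c_ic_i^T,\tag{2.1}$$

which depends only on the $|U_i|$. If the errors are identically distributed and $\psi$ is multiplied by $E\psi'/E\psi^2$, then $E(H)$ is the inverse of the usual asymptotic covariance matrix of the $M$-estimate.

Our estimates are randomized, and they shift by $\theta'$ when $X$ shifts by $C\theta'$. Matrices are ordered by positive semidefiniteness, $\|\cdot\|$ is the operator norm, and $d(P,Q)=\sup_A|P(A)-Q(A)|$, also for measures of mass less than 1. The letter $G$ denotes a standard normal variable or vector independent of all else. Positive constants $K,\kappa$ may change from line to line.

THEOREM 2.1. *Given $\psi$ as in* (ii) *and $\delta>0$, there are $K,\kappa$ with the following property. For every design $C$ and every symmetric matrix $\Lambda\ge\delta C^TC$ there is an estimate $\hat\theta$, depending only on $\psi,\delta,C,\Lambda$, such that for all $\theta$ and all errors satisfying* (iii),

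$$d\big(\mathcal L(\hat\theta),N(\theta,\Lambda^{-1})\big)\le Kn\,e^{-\kappa/\sqrt\varepsilon}+P\{H\not\ge\Lambda+\delta C^TC\}.\tag{2.2}$$

REMARK 1. Let $\Lambda=C^TC/v$, and let $\Gamma$ be the projection onto the columns of $C$. The cleaned observations $C\hat\theta+v^{1/2}(I-\Gamma)G$ are within (2.2) of $N(C\theta,vI)$. So every procedure of the normal linear model, however nonlinear, keeps its error probabilities up to this amount.

We shall use two inequalities of Tropp (2011), for an adapted sequence $Y_j$ of symmetric matrices of order $D$. If the $Y_j$ are martingale differences with $\|Y_j\|\le\rho$ and $\|\sum E(Y_j^2\mid\text{past})\|\le\sigma^2$, then

$$P\{\|\textstyle\sum Y_j\|\ge t\}\le2D\exp\{-t^2/(2\sigma^2+2\rho t/3)\}.\tag{2.3}$$

If $E(e^{Y_j}\mid\text{past})\le e^{B_j}$ with nonrandom $B_j$, and $\sum B_j\le aI$, then

$$P\{\lambda_{\max}(\textstyle\sum Y_j)\ge t\}\le De^{a-t}.\tag{2.4}$$

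Let $V(\alpha)$ be the minimax variance for the normal law with contamination $\alpha\in(0,1)$.

COROLLARY 2.2. *Let $v>V(\alpha)$. There are $K,\kappa$, and for every design an estimate $\hat\theta$, such that*

$$d\big(\mathcal L(\hat\theta),N(\theta,v(C^TC)^{-1})\big)\le Kn\,e^{-\kappa/\sqrt\varepsilon}$$

*whenever the $U_i$ are independent with laws $(1-\alpha)N(0,1)+\alpha Q_i$, the $Q_i$ being arbitrary symmetric laws.*

PROOF. Let $\psi_0(x)=\max(-k,\min(k,x))$ be the minimax score of Huber (1964), and $h_0=2\psi_0'-\psi_0^2$. The least favorable contamination lies outside $[-k,k]$, so that

$$1/V(\alpha)=(1-\alpha)Eh_0(G)-\alpha k^2 .$$

Let $\psi$ be the convolution of $\psi_0$ with a narrow, smooth, symmetric density. Then $h\ge-k^2$, and $Eh(G)$ is close to $Eh_0(G)$. Hence $Eh(U_i)\ge1/v+2\delta$ for all $i$, with some $0<\delta\le1/v$. Take $\Lambda=C^TC/v$. By (2.3), the last term of (2.2) is at most $2pe^{-\kappa/\varepsilon}$. ∎

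As $\varepsilon\to0$, no fixed $v<V(\alpha)$ is possible, by the classical information bound at the least favorable law.

It is not necessary to prescribe $\Lambda$ in advance. Let $\Psi$ be a finite set of scores satisfying (ii). Let $J_\psi$ be the largest number with $H_\psi\ge J_\psi C^TC$, and put $J^*=\max_\Psi J_\psi$.

THEOREM 2.3. *Given $\Psi$ and $\delta>0$, there are $K,\kappa$, and for every design an estimate $\hat\theta$ and a positive definite matrix statistic $\hat\Lambda$, with the following properties under* (iii). *Put $\Delta=Kne^{-\kappa/\sqrt\varepsilon}+P\{J^*<2\delta\}$.*

(a) *The joint law of $\hat\Lambda^{1/2}(\hat\theta-\theta)$ and $\hat\Lambda$ is within $\Delta$ of $N(0,I)\otimes\mathcal L(\hat\Lambda)$.*

(b) *With probability at least $1-\Delta$, there is a $\psi\in\Psi$ with $J_\psi\ge J^*-\delta$ and $H_\psi-\delta C^TC\le\hat\Lambda\le H_\psi$.*

COROLLARY 2.4. *For any sequence of designs with $\varepsilon(\log n)^2\to0$ there are statistics $\hat\theta,\hat\Lambda$ with the following property. If the errors are independent with a common symmetric law $F$ of finite Fisher information $I(F)$, then the distance in* (a) *tends to* 0, *and all eigenvalues of $(C^TC)^{-1}\hat\Lambda$ tend uniformly to $I(F)$ in probability. The statistics do not depend on $F$.*

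**3. Negative variances.** Let $\varphi_T$ be the density of $N(0,T)$. For $g$ analytic in the disc $|z|<8$ put

$$W_T[g](y)=\frac1{2\pi}\int_{-5}^5e^{-i\omega y-T\omega^2/2}g(i\omega)\,d\omega .\tag{3.1}$$

Apart from the truncation, this is the density of an $N(0,T)$ variable plus a fictitious one with moment generating function $g$. We show that if this function is close to 1, the fictitious variable can be imitated by a genuine variable $Z$ together with a negative variance $-S$.

LEMMA 3.1. *There are absolute constants $g_0,K$ with the following property. Let $g$ be analytic in $|z|<8$ and real on the real axis, with $g(0)=0$ and $|g|\le g_0$. Then there is a law $\mu_g$ for a pair $(Z,S)$ with $S\ge2$, depending measurably on $g$, such that for $T>2$*

$$P\{S>T\}\le Ke^{-T/8},\qquad \sup_y|f_T(y)-W_T[1+g](y)|\le Ke^{-T/8},$$

*where $f_T$ is the density of $Z+(T-S)^{1/2}G$ restricted to $\{S\le T\}$.*

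PROOF. We construct $f_T$ as a supersolution of the heat equation and take its source for $\mu_g$; compare Rost (1971). Put $x=y/T$, $t=1/T\le\frac12$ and $\mathcal D=-\partial_t-\frac12\partial_x^2$. Direct differentiation (the Appell transformation) gives

$$(\partial_T-\tfrac12\partial_y^2)\,[\varphi_T(y)r(x,t)]=T^{-2}\varphi_T(y)\,\mathcal Dr(x,t).\tag{3.2}$$

Write $W_T[g]=\varphi_T\beta$. Since $W_T[g]$ solves the heat equation, $\mathcal D\beta=0$. Moreover,

$$\beta(x,t)=\frac1i\Big(\frac T{2\pi}\Big)^{1/2}\int_{-5i}^{5i}e^{T(\lambda-x)^2/2}g(\lambda)\,d\lambda .$$

For $|x|\le4$, move the path to $\operatorname{Re}\lambda=x$. On the two connecting segments $\operatorname{Re}(\lambda-x)^2\le-9$. Thus $\beta$ equals $(T/2\pi)^{1/2}\int_{-5}^5e^{-T\omega^2/2}g(x+i\omega)\,d\omega$, plus a term which, together with its $x$-derivative, is $O(g_0e^{-4T})$. It follows that $|\beta|+|\beta_x|\le Kg_0$, and that $\beta(x,t)\to g(x)$ uniformly on $|x|\le4$ as $t\to0$.

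Let $\zeta=e^{-t}/\cosh x$, so that $\mathcal D\zeta=(\frac12+\cosh^{-2}x)\zeta$. Take a smooth, concave, nondecreasing $\Theta$ with $\Theta(z)=3z$ for $z\le\frac14$ and $\Theta(z)=1$ for $z\ge\frac12$. Take a smooth $\chi(x)$ equal to 1 for $|x|\le3$ and to 0 for $|x|\ge4$. Put

$$r=\Theta(\zeta)+\chi\beta .$$

We have $\mathcal D\Theta(\zeta)=\Theta'(\zeta)\mathcal D\zeta-\frac12\Theta''(\zeta)\zeta_x^2\ge0$, and this is at least $3\zeta/2$ for $|x|\ge3$. The function $\mathcal D(\chi\beta)=-\chi'\beta_x-\frac12\chi''\beta$ is $O(g_0)$ and vanishes outside $3\le|x|\le4$. Hence, if $g_0$ is small, $r$ and $\mathcal Dr$ are nonnegative and bounded. For $|x|\le\frac12$ we have $\zeta\ge\frac12$, so that $r=1+\beta$ and $\mathcal Dr=0$ there.

Put $f_T=\varphi_Tr$. Let $\mu_g$ have the density $f_2$ on the line $S=2$, and the density (3.2) on the half plane $S>2$. By Duhamel's formula,

$$f_T(y)=\int_{S\le T}\varphi_{T-S}(y-Z)\,d\mu_g .$$

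The total mass of $\mu_g$ is $\lim_T\int f_T=1+g(0)=1$. The tail bound for $S$ holds because (3.2) vanishes for $|y|\le T/2$.

For $|y|\le T/2$ we have $f_T=\varphi_T+W_T[g]$. For $|y|>T/2$ these three functions are all $O(e^{-T/8})$; for $W_T[g]$, move the path to $\operatorname{Re}\lambda=\frac12\operatorname{sign}y$. Finally, $\varphi_T-W_T[1]=O(e^{-T})$ uniformly. ∎

**4. A single observation.** For $b\ge1$, call $\psi$ *$b$-regular* if it is odd, real on the real axis, and analytic with $|\psi|\le b$ in the strip $|\operatorname{Im}z|<1/b$. As before, $h=2\psi'-\psi^2$.

LEMMA 4.1. *Let $\psi$ be $b$-regular and $\delta_1>0$. There are $K,\kappa$, depending only on $b$ and $\delta_1$, and laws $\nu_y$ for a pair $(Z,S)$, measurable in $y\in R$, with the following properties.*

(a) *Under $\nu_y$, the variable $S'=S+h(y)$ is nonnegative, and $E(S'e^{\kappa S'})\le\delta_1$.*

(b) *Let $U$ be symmetric, let $V$ be standard normal and independent of $U$, and draw $(Z,S)$ from $\nu_{U+V}$. For $T\ge K$, the law of $Z-V+(T-S)^{1/2}G$, restricted to $\{S\le T\}$, is within $Ke^{-\kappa T}$ of $N(0,T+1)$.*

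PROOF. Put $B_y(\lambda)=1+\lambda\psi(y+\lambda)$. Then $\log B_y(\lambda)=\lambda\psi(y)+\frac12\lambda^2h(y)+O(|\lambda|^3)$ near $\lambda=0$, uniformly in $y$. Hence

$$a_y(\lambda)=B_y(\lambda)\exp\{-\lambda\psi(y)-\tfrac12\lambda^2h(y)\}=1+O(|\lambda|^3).$$

For large $R$, the function $g_y(z)=R^{5/2}(a_y(z/R)-1)$ is $O(R^{-1/2})$ on $|z|<8$, so Lemma 3.1 applies to it. Draw $(Z_0,S_0)$ from $\mu_{g_y}$. Let $(Z',S')=(RZ_0,R^2S_0)$ with probability $R^{-5/2}$, and $(Z',S')=(0,0)$ otherwise. Put

$$Z=\psi(y)+Z',\qquad S=S'-h(y).$$

With $\kappa\le1/(16R^2)$ we get $E(S'e^{\kappa S'})=O(R^{-1/2})$. This gives (a) if $R$ is fixed large enough.

Apply Lemma 3.1 with $(T+h(y))/R^2$ in place of $T$. Under $\nu_y$, the density at $z$ of $Z+(T-S)^{1/2}G$ on $\{S\le T\}$ is

$$\frac1{2\pi}\int_{-5/R}^{5/R}e^{-i\omega z-T\omega^2/2}B_y(i\omega)\,d\omega+O(e^{-\kappa T}),$$

uniformly in $y$ and $z$. Replace $z$ by $z+V$ and $y$ by $U+V$, and take expectations. A shift of the path of integration over $V$ gives

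$$E\{e^{-\lambda V}\psi(U+V+\lambda)\}=e^{\lambda^2/2}E\psi(U+V)=0,$$

which proves (1.3). So the density $f$ of the variable in (b) satisfies $\sup|f-\varphi_{T+1}|\le Ke^{-\kappa T}$. Since $\int f\le1$, the distance in question is $\int(\varphi_{T+1}-f)^+$. This is at most $2TKe^{-\kappa T}+P\{(T+1)^{1/2}|G|>T\}$. ∎

**5. A block of observations.** We now use $m$ observations to turn a normal estimate into a better normal estimate. Let their rows satisfy $|c_j|^2\le\frac12$, and put $\sigma_j^2=1-|c_j|^2$. We would like to run the recursion

$$V_j=\sigma_jG_j-c_j^Te_{j-1},\qquad e_j=e_{j-1}+c_j(Z_j+\xi_j),\qquad e=e_m+\xi .$$

Here $e_0$, the initial error, has mean $z$ and covariance $A$. The $\xi_j$ are centered normal with "variance" $-S_j$, and $\xi$ is centered normal with "covariance" $-wI$. For fixed numbers $Z_j,S_j$, the linear form $u^TV+x^Te$ would have mean and variance

$$z^Tx_0+\sum_jZ_j\ell_j,\qquad q_A(u,x)=\sum_j\sigma_j^2u_j^2+x_0^TAx_0-\sum_jS_j\ell_j^2-w|x|^2,\tag{5.1}$$

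where

$$x_j=x-\sum_{l>j}u_lc_l,\qquad \ell_j=c_j^Tx_j .$$

The recursion serves only as motivation. The procedure is defined by (5.1).

When $x=0$ and $u_l=0$ for $l>j$, the forms (5.1) involve only the $Z_l,S_l$ with $l<j$. So we may proceed as follows. For $j=1,\dots,m$, draw $V_j$ from its conditional law given $V_1,\dots,V_{j-1}$ in the normal distribution specified by these restricted forms. Then draw $(Z_j,S_j)$ from $\nu_{U_j+V_j}$. At the end, draw $e$ from its conditional law given $V$. If one of the covariance forms needed is not positive definite, abort.

We call this *the run* $(z,A)$. Given $U$, the completed runs have the joint law

$$\varphi(V,e)\,dV\,de\prod_j\nu_{U_j+V_j}(dZ_j,dS_j),\quad\text{restricted to }\{q_A>0\},\tag{5.2}$$

where $\varphi$ is the normal density specified by (5.1), and $q_A>0$ means positive definiteness. Two facts follow.

(A) If $z$ is drawn from $N(z_0,A')$, independently of $U$, then the run $(z,A)$ has the law of the run $(z_0,A+A')$ restricted to $\{q_A>0\}$. Indeed, in (5.2) only $\varphi$ depends on $z$.

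(B) In the run $(0,I)$, $V_1$ is standard normal. Given $U_1,V_1,Z_1,S_1$, the remainder is the run on rows $2,\dots,m$ with initial mean $c_1(Z_1-V_1)$ and covariance $I-(1+S_1)c_1c_1^T$. This is read off from

$$\sigma_1^2u_1^2+|x_0|^2-S_1\ell_1^2=(u_1-\ell_1)^2+|x_1|^2-(1+S_1)\ell_1^2 .$$

The statistician, who has a preliminary estimate $\tilde\theta$, performs the run $(0,0)$ with $X_j-c_j^T\tilde\theta$ in place of $U_j$. The new estimate is $\tilde\theta+e$, or $\tilde\theta$ if the run aborts. In terms of the variables $V_j-c_j^Tz$ and $e+z$, with $z=\tilde\theta-\theta$, this is the run $(z,0)$ with the true errors.

PROPOSITION 5.1. *Given $a,b\ge1$ and $\delta_0>0$, one can choose $\delta_1$ in Lemma 4.1, and constants $\eta_0,K,\kappa$, so that the following holds. Let $\psi$ be $b$-regular, $0<\eta\le\eta_0$, $0\le J\le a$ and $w=J\eta$. Let the $U_j$ be independent and symmetric, put $\bar h_j=Eh(U_j+G)$, and assume*

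$$|c_j|^2\le\tau,\qquad\sum c_jc_j^T\le a\eta I,\qquad\big\|(c_j^Tc_l\,1_{j<l})\big\|\le3a\eta,\tag{5.3}$$

$$\sum\bar h_jc_jc_j^T\ge(J+\delta_0)\eta I .\tag{5.4}$$

*If $\tilde\theta$ is $N(\theta,I)$ and independent of the $U_j$, then the law of the new estimate is within $K(m+p)^3e^{-\kappa\eta/\tau}$ of $N(\theta,(1-w)I)$.*

PROOF. We write $K_1$ for constants depending only on $a$ and $b$. Take $\delta_1$ and $\eta_0$ small, with $a\eta_0\le\frac18$. We may assume that $\tau$ is as small as we please, in particular $\tau\le\delta_1$, since otherwise the assertion is trivial for large $K$.

Put $N^2=|u|^2+\eta|x|^2$. Since $\ell_j=c_j^Tx-\sum_{l>j}c_j^Tc_l\,u_l$, (5.3) gives

$$\sum(\ell_j-c_j^Tx)^2\le K_1\eta^2|u|^2,\qquad\sum\ell_j^2\le K_1(\eta|x|^2+\eta^2|u|^2),\qquad\ell_j^2\le K_1(\tau/\eta)N^2 .\tag{5.5}$$

Let $M_j$ be the matrix of the form $\ell_j^2$ in a basis orthonormal for $N^2$. These matrices are nonrandom, with $\sum M_j\le K_1I$ and $\|M_j\|\le\rho=K_1\tau/\eta$.

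(i) *The run $(0,I)$ rarely aborts.* After an abortion put the remaining $S_j$ and $S_j'$ equal to 0. With $t=\kappa/\rho$, Lemma 4.1(a) gives

$$E(e^{tS_j'M_j}\mid\text{past})\le I+t\delta_1M_j\le e^{t\delta_1M_j}.$$

By (2.4), except with probability $\Delta_1=(m+p)e^{-\kappa\eta/\tau}$,

$$\sum S_j'\ell_j^2\le K_1\delta_1N^2\quad\text{for all }u,x.\tag{5.6}$$

As $h$ is bounded, (5.5) and (5.6) imply $\sum S_j\ell_j^2\le K_1(\eta+\delta_1)(|u|^2+|x|^2)$. On the other hand, $|x_0|^2\ge\frac12|x|^2-a\eta|u|^2$, so that

$$\sum\sigma_j^2u_j^2+\tfrac12|x_0|^2-w|x|^2\ge\tfrac18(|u|^2+|x|^2).$$

Hence $q_{I/2}>0$, and a fortiori $q_I>0$, except with probability $\Delta_1$. This holds equally for the run on any set of consecutive rows, and for any $w$ in $[0,a\eta]$.

(ii) *The run $(0,I)$ gives a nearly normal $e$.* Let $\Pi_k(z,\cdot)$ be the law of $e$ in the completed runs $(z,I/2)$ on rows $k+1,\dots,m$. Let $P_k$ be its average over $z\sim N(0,I/2)$. By (A), $P_k$ is the law of $e$ in the run $(0,I)$ on these rows, restricted to $\{q_{I/2}>0\}$. By (i) it has mass at least $1-\Delta_1$. Also $P_m=N(0,(1-w)I)$.

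To compare $P_{k-1}$ with $P_k$, put $T=1/(2\tau)-1$. Draw a standard normal $V_k$, and then $(Z_k,S_k)$ from $\nu_{U_k+V_k}$. On $\{S_k\le T\}$ put

$$z=c_k\big(Z_k-V_k+(T-S_k)^{1/2}G\big)+z',\qquad z'\sim N\big(0,\tfrac12I-(T+1)c_kc_k^T\big),$$

with $z'$ independent of the rest. Let $\tilde P$ be the resulting average of $\Pi_k(z,\cdot)$.

By Lemma 4.1(b), the law of $z$ is within $Ke^{-\kappa/\tau}$ of $N(0,I/2)$. Therefore $d(\tilde P,P_k)\le Ke^{-\kappa/\tau}$, and $\tilde P$ has mass at least $1-\Delta_1-Ke^{-\kappa/\tau}$. By (A) and (B), $\tilde P$ is the law of $e$ in the run $(0,I)$ on rows $k,\dots,m$, restricted to a certain event. So is $P_{k-1}$, for another event. Their distance is thus at most the sum of their missing masses.

Summing over $k$, we find that in the run $(0,I)$ the law of $e$ is within

$$\Delta_2=K(m+p)^2e^{-\kappa\eta/\tau}$$

of $N(0,(1-w)I)$. This also holds for any initial segment of the rows, and for $w=0$.

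(iii) *The statistician's run rarely aborts.* By (A), the statistician's run is the run $(0,I)$ restricted to $\{q_0>0\}$. It remains to show that this event is likely in the run $(0,I)$.

Write $Y_j=U_j+V_j$. Let $e'$ be the output of the run $(0,I)$ on the first $j-1$ rows with $w=0$. Whether that run is completed is determined by the past before step $j$. If it is, then by (5.1) the conditional law of $V_j$ given the past is that of $\sigma_jG-c_j^Te'$. As $h$ is bounded and Lipschitz,

$$|E(h(Y_j)\mid\text{past})-\bar h_j|\le K_1\big(\tau+\delta_1+P\{|c_j^Te'|>\delta_1\mid\text{past}\}\big).$$

By (ii), $P\{|c_j^Te'|>\delta_1\}\le2e^{-\delta_1^2/2\tau}+\Delta_2$. Markov's inequality now shows that, except with probability $Km\Delta_2$, no abortion occurs and the left side is at most $K_1\delta_1$ for all $j$.

Apply (2.3) to the martingale differences $[h(Y_j)-E(h(Y_j)\mid\text{past})]M_j$, stopped at an abortion. Their norms and their total conditional variance are at most $K_1\rho$. So their sum has norm at most $\delta_1$, except with probability $K(m+p)e^{-\kappa\eta/\tau}$.

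Outside these events and the one excluded in (5.6), we obtain from (5.5) and (5.4)

$$-\sum S_j\ell_j^2\ \ge\ \sum\bar h_j\ell_j^2-K_1\delta_1N^2\ \ge\ (J+\delta_0)\eta|x|^2-K_1(\delta_1+\eta)N^2 .$$

Consequently

$$q_0\ge\tfrac12|u|^2+\delta_0\eta|x|^2-K_1(\delta_1+\eta)N^2 .$$

This is positive definite if $K_1(\delta_1+\eta_0)<\min(\frac12,\delta_0)$. ∎

The last condition in (5.3) depends on the order of the rows. Reordering is known to control triangular truncation (Oswald and Zhou (2017)); we need the following version.

LEMMA 5.2. *Let $\sum c_jc_j^T\le aI$ and $|c_j|^2\le\tau$. If the $m$ rows are put in uniformly random order, then $\|(c_j^Tc_l1_{j<l})\|\le3a$, except with probability $4me^{-a/\tau}$.*

PROOF. Put $B_ju=\sum_{l<j}u_lc_l$, so that $\|B_j\|^2\le a$. The squared norm of the triangle formed by the first $\lceil m/2\rceil$ rows is the norm of

$$\sum_{j\le\lceil m/2\rceil}B_j^Tc_jc_j^TB_j .$$

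Each term is positive semidefinite with norm at most $a\tau$. Its conditional expectation is at most $a^2I/(m-j+1)$, and these add up to at most $a^2I$. By (2.3), the triangle has norm at most $2a$, except with probability $2me^{-a/\tau}$. The triangle formed by the other rows is treated by reversing the order. The remaining rectangle has norm at most $a$. ∎

**6. Construction of the estimate.** We prove Theorem 2.1. We may assume that $\delta\le1$ and that $\varepsilon$ is small. Condition on the $|U_i|$, and suppose that $H\ge\Lambda+\delta C^TC$. Choose coordinates with $\Lambda=I$. Then $C^TC\le I/\delta$ and $|c_i|^2\le\varepsilon/\delta$.

Let $\beta=1/\sup|h|$, and choose $B$ such that $h(x)\le\delta$ for $|x|>B$. The hypothesis gives

$$\sum_{|U_i|\le B}c_ic_i^T\ge\beta I,\qquad H\ge(1+5\gamma)I,\quad\text{where }\gamma=\min(1,\delta\beta)/5 .\tag{6.1}$$

(i) *A starting value.* Let $\theta^*$ minimize $\sum|X_i-c_i^T\theta|$; in case of ties take the shortest residual vector. We need only a crude bound, and use a dual vector as in Candès and Tao (2005).

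Let $\mathcal I=\{i:|U_i|\le B\}$ and $M=\sum_{\mathcal I}c_ic_i^T$. Put $\omega_i=\operatorname{sign}U_i$ for $i\notin\mathcal I$, and

$$\omega_i=-c_i^TM^{-1}\sum_{l\notin\mathcal I}\omega_lc_l\qquad\text{for }i\in\mathcal I .$$

Then $C^T\omega=0$. By Hoeffding's inequality, $|\omega_i|\le\frac12$ throughout $\mathcal I$, except with probability $2ne^{-\kappa/\varepsilon}$. In that case, with $t=C(\theta^*-\theta)$,

$$0\ge\sum_i(|U_i-t_i|-|U_i|)\ge-\sum_{i\notin\mathcal I}\omega_it_i+\sum_{i\in\mathcal I}(|t_i|-2B)\ge\tfrac12\sum_{i\in\mathcal I}|t_i|-2Bn .$$

Hence $|\theta^*-\theta|\le4Bn\beta^{-1/2}$. Put $\theta_0=\theta^*+v_0^{1/2}G$, with $v_0$ to be chosen. The joint law of $(\theta_0,U)$ is then within

$$2ne^{-\kappa/\varepsilon}+Knv_0^{-1/2}\tag{6.2}$$

of that of $(\theta+v_0^{1/2}G,\,U)$. Up to this error, we may treat $\theta_0$ as normal and independent of all the errors.

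(ii) *Two scores.* Let $\psi_s$ be the convolution of $\psi$ with $N(0,s^2)$. The *fine score* is $y\mapsto s\psi_s(sy)$, applied to the errors $U_i/s$. It is $b$-regular for some $b$. Since $\psi$ and $\psi'$ are bounded and uniformly continuous, its values $\bar h_i$ equal $s^2(h(U_i)+o(1))$, uniformly as $s\to0$. Fix $s\le1$ so small that

$$\sum\bar h_ic_ic_i^T\ge s^2(1+4\gamma)I .\tag{6.3}$$

The *coarse score* is $a_0\tanh y$, applied to the errors $U_i/s'$ for some $s'\ge s$. It too is $b$-regular for some $b$. Here

$$\bar h_i\ge2a_0a_11_{|U_i|\le B}-a_0^2,\qquad a_1=\min_{|x|\le B/s}E\cosh^{-2}(x+G).$$

Take $a_0=a_1\beta\delta$. By (6.1), for every $s'\ge s$,

$$\sum\bar h_ic_ic_i^T\ge4J_0I,\qquad J_0=a_1^2\beta^2\delta/4 .\tag{6.4}$$

We shall use Proposition 5.1 with $J=s^2(1+2\gamma)$ for the fine score and with $J=J_0$ for the coarse one. Take $\delta_0=\min(s^2\gamma,J_0)$ and $a=\max(2/\delta,J_0)$. Let $\eta_0$ be the corresponding constant.

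(iii) *The schedule.* Put $L=\lceil\varepsilon^{-1/2}\rceil$ and $k_0=\lfloor\gamma L/2\rfloor$, and let

$$v_0=\eta_0Ls^2(1-J_0\eta_0)^{-k_0}.$$

Then $v_0\ge\kappa e^{\kappa L}$, so that (6.2) is at most $Kne^{-\kappa/\sqrt\varepsilon}$.

At the stages $k=0,\dots,k_0-1$ use the coarse score, at the scale $s_k=(v_k/\eta_0L)^{1/2}$. At the stages $k=k_0,\dots,L-1$ use the fine score, with $s_k=s$. In both cases put

$$\eta^{(k)}=v_k/(Ls_k^2),\qquad v_{k+1}=(1-J\eta^{(k)})v_k .$$

Then $v_{k_0}=\eta_0Ls^2$, and always $s_k\ge s$ and $\eta^{(k)}\le\eta_0$. At each fine stage $1/v_k$ increases by at least $(1+2\gamma)/L$. Therefore

$$1/v_L\ge(1-\gamma/2)(1+2\gamma)\ge1 .$$

(iv) *The blocks.* Assign the observations independently and uniformly to $L$ blocks, and order each block at random. For bounded weights $\omega_i$, apply (2.3) to the matrices $(L\,1_{i\in\text{block}}-1)\omega_ic_ic_i^T$. Their norms and total variance are at most $KL\varepsilon$.

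Together with Lemma 5.2, this shows that the following hold for all blocks, except with probability $KLne^{-\kappa/(\varepsilon L)}$. The sum of the $c_ic_i^T$ over the block is at most $2I/(\delta L)$. The triangular part of its Gram matrix has norm at most $6/(\delta L)$. For the score and scale of its stage, $L$ times the sum of the $\bar h_ic_ic_i^T$ over the block is within $\delta_0$ of the sum over all observations. Condition on such an assignment.

At stage $k$, write the model for block $k$ as

$$X_i/s_k=(v_k^{1/2}c_i/s_k)^T(v_k^{-1/2}\theta)+U_i/s_k .$$

By (6.3) and (6.4), the conditions (5.3) and (5.4) hold with $\eta=\eta^{(k)}$ and $\eta/\tau=\delta/(\varepsilon L)$. The procedure of Section 5 thus turns an $N(\theta,v_kI)$ estimate $\theta_k$, independent of block $k$, into an estimate $\theta_{k+1}$ within $Kn^3e^{-\kappa/\sqrt\varepsilon}$ of $N(\theta,v_{k+1}I)$. It does not look at the later blocks, so the errors of the successive stages simply add. Put

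$$\hat\theta=\theta_L+(1-v_L)^{1/2}G .$$

Since $L\le2n$, the law of $\hat\theta$ is within $Kn^4e^{-\kappa/\sqrt\varepsilon}$ of $N(\theta,I)$. The distance is at most 1, so we may replace this bound by its fourth root. Integration over the $|U_i|$ gives (2.2). ∎

**7. Estimation of the covariance matrix.** We prove Theorem 2.3. Take $C^TC=I$ and $\varepsilon$ small. Condition on the $|U_i|$, and suppose that $J^*\ge2\delta$. "Likely" will mean except with probability $Kne^{-\kappa/\sqrt\varepsilon}$.

As in (6.1), $\sum_{|U_i|\le B}c_ic_i^T\ge\beta I$, with $B,\beta$ depending only on $\Psi$ and $\delta$. Hence a small multiple $\psi^*$ of $\tanh$ satisfies $H_{\psi^*}\ge\kappa I$.

Set aside each observation independently with a small fixed probability $\alpha_0$, and call this set $\mathcal I_0$. Consider the weights $\omega_i=1$ and $\omega_i=h_\psi(U_i)$ for $\psi\in\Psi\cup\{\psi^*\}$. By (2.3), for each of them it is likely that $\alpha_0^{-1}\sum_{\mathcal I_0}\omega_ic_ic_i^T$ is within any prescribed constant of $\sum\omega_ic_ic_i^T$. In particular, both $\mathcal I_0$ and its complement have leverages at most $K\varepsilon$.

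Theorem 2.1, applied to $\mathcal I_0$ with the score $\psi^*$, yields a nearly normal estimate $\tilde\theta$ with covariance at most $KI$. So it is likely that $\max_i|c_i^T(\tilde\theta-\theta)|\le\varepsilon^{1/4}$. By uniform continuity of the $h_\psi$, the matrices

$$\hat H_\psi=\alpha_0^{-1}\sum_{\mathcal I_0}h_\psi(X_i-c_i^T\tilde\theta)\,c_ic_i^T\qquad(\psi\in\Psi)$$

are then within $\delta/8$ of $H_\psi$.

Choose the $\psi$ for which $\hat H_\psi$ has the largest minimal eigenvalue, and put $\hat\Lambda=\hat H_\psi-\frac12\delta I$. Then (b) holds, and $\hat\Lambda\ge\delta I$. (In the unlikely case that $\hat\Lambda\not\ge\delta I$, replace it by $\delta I$.) If $\alpha_0$ is small enough, the remaining observations satisfy

$$\sum_{i\notin\mathcal I_0}h_\psi(U_i)c_ic_i^T\ge H_\psi-\tfrac18\delta I\ge\hat\Lambda+\tfrac14\delta I .$$

Their signs are independent of everything used so far. Applying Theorem 2.1 to them conditionally, with $\Lambda=\hat\Lambda$, we obtain (a). ∎

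PROOF OF COROLLARY 2.4. The Fisher information is the supremum of $E_F(2\psi'-\psi^2)$ over continuously differentiable $\psi$ of compact support (Huber (1981), Chapter 4). For symmetric $F$, passing to the odd part of $\psi$ does not decrease this expectation. Let $\psi_1,\psi_2,\dots$ be dense among the odd ones, for uniform convergence of $\psi$ and $\psi'$.

Apply Theorem 2.3 with $\Psi=\{\psi_1,\dots,\psi_m\}$ and $\delta=1/m$. For fixed $m$, the term $Kne^{-\kappa/\sqrt\varepsilon}$ tends to 0. By (2.3), so does the probability that $\|H_\psi-(E_Fh_\psi)I\|>1/m$ for some $\psi\in\Psi$, uniformly in $F$. Let $m\to\infty$ so slowly that both remain true; this choice does not involve $F$. Then $J^*\to I(F)>0$ in probability, and (a) and (b) give the result. ∎

**8. The leverage condition.** For single least squares contrasts, $\varepsilon\to0$ is the right condition (Huber (1973), Section 2). For the joint law of a robust estimate it is not enough.

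PROPOSITION 8.1. *Consider $p$ cells of $r$ observations each, with one parameter per cell, so that $\varepsilon=1/r$. Let the errors be independent with law $(1-\alpha)N(0,1)+\alpha Q$. For every $v$ and every randomized estimate, equivariant or not,*

$$\sup_{\theta,Q}\ d\big(\mathcal L(\hat\theta),N(\theta,v(C^TC)^{-1})\big)\ge1-(1-\alpha^r)^p,$$

*where $Q$ ranges over the symmetric laws.*

PROOF. Let $Q$ be uniform on $[-A^2,A^2]$, and draw $\theta$ uniformly from $[-A,A]^p$. With probability $1-(1-\alpha^r)^p$, some cell contains only gross errors. Condition on which errors are gross, and let $j$ be such a cell. The joint law of $\theta_j$ and the data is then within $r/A$ of one under which they are independent. Hence

$$P\{|\hat\theta_j-\theta_j|\le A^{1/2}\}\le r/A+A^{-1/2}.$$

Under the normal law, on the other hand, all coordinates are within $A^{1/2}$ of their true values with probability tending to 1. Let $A\to\infty$. ∎

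With $p=\lceil\alpha^{-r}\rceil$ the distance stays above $1-1/e$, while $\varepsilon\log n\to\log(1/\alpha)$. Thus the condition $\varepsilon(\log n)^a\to0$ suffices in Corollary 2.2 for $a=2$, and does not suffice for any $a<1$.

REMARK 2. We have not closed this gap. One logarithm is needed to make each block accurate. The other is the number of blocks needed to bring down the variance $v_0$ of the starting value.

REMARK 3. Symmetry enters Sections 4 and 5 only through $E\psi(U+G)=0$. But Section 6 needs this relation at many scales, and it uses the random signs again for the starting value. Asymmetric errors are therefore not covered, nor is the case where $p$ is proportional to $n$.
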